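\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\soc}{\mathrm{sc}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\HT}{\mathit{HT}}

\title{A $6/5$-Approximation for Strategyproof Facility Location on a Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider randomized, strategyproof in expectation (SP) mechanisms that place one facility on a continuous cycle so as to minimize the sum of its distances to $n$ agents. We give an SP mechanism whose approximation ratio is at most $6/5$ for every $n$. The earlier general bounds are $7/4$ for odd $n$, due to Rogowski and Dziubi\'nski, and $3/2$, due to Chan, Lin and Wang. The mechanism draws three reports that are equally spaced in the cyclic order of all reports, and chooses among them by a harmonic rule. Its ratio is exactly $6-2\sqrt6\approx1.101$ for $n=3$, and exceeds $1.188$ when $n$ is divisible by $21$. We also extend the bound of $6/5$ to all finite cactus graphs.
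\end{abstract}

\noindent\textbf{Keywords:} Facility Location $\cdot$ Strategyproof Mechanisms $\cdot$ Social Cost $\cdot$ Cycle $\cdot$ Cactus Graph

\section{Introduction}

A planner has to place a facility in a metric space. Each of $n$ agents has a privately known ideal point and wants the facility close to it, while the planner wants the total distance to these points to be small. The planner collects reports and applies a mechanism, which may be randomized but cannot use payments. The mechanism is strategyproof if no agent can lower their expected distance to the facility by lying. Following Procaccia and Tennenholtz~\cite{PT13}, its quality is measured by the approximation ratio, the worst-case ratio of its expected total distance to the smallest possible one.

On a line or a tree, choosing a median is both strategyproof and optimal~\cite{Mou80,SV02}. The cycle, which models a ring road or the choice of a time of day, is the simplest graph on which this fails. There, every deterministic strategyproof mechanism that can select any point is a dictatorship~\cite{SV02}. This paper is about how much of the resulting loss can be recovered by randomization.

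\subsection{Related Work}

Alon, Feldman, Procaccia and Tennenholtz~\cite{AFPT09} showed that the Random Dictator (RD) mechanism has ratio $2-2/n$ on every graph. Meir~\cite{Mei19} introduced the Proportional Circle Distance (PCD) mechanism for an odd number of agents on a cycle. Its ratio is $5/4$ for $n=3$ and approaches $2$ for large $n$. Farjoun and Meir~\cite{FM25} proved that it is $7-4\sqrt2\approx1.343$ for $n=5$.

Our starting point is the theorem of Rogowski and Dziubi\'nski~\cite{RD25} that the even mixture of RD and PCD has ratio at most $7/4$ for all odd $n$. They conjectured the bound $3/2$ for this mixture and noted that no smaller constant holds for it. Chan, Lin and Wang~\cite{CLW26} then obtained a factor of $3/2$ on the cycle for every $n\ge3$. We know their result through the account in~\cite{RD26}, and it is the best bound for general $n$ that we are aware of in the literature.

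For three agents, Rogowski and Dziubi\'nski~\cite{RD26} used computer-verified certificates to place the optimal ratio in $[1.0591,\,1.10747]$. They also report an upper bound of $1.072288$ computed in floating-point arithmetic.

Several of our ingredients have precedents. Choosing among three reports with probabilities that depend on the arcs between them is an idea of Meir~\cite{Mei19}, although our probabilities differ from his. The monotonicity property that we use is called strong strategyproofness in~\cite{RD26}. Medians of random triples were studied by Goel and Lee~\cite{GL16}, and drawing equally spaced ranks is the systematic sampling of survey statistics. Writing a distance as an integral over cuts is a standard technique~\cite{DL97}.

\subsection{Our contribution}

We introduce the Harmonic Tertile ($\HT$) mechanism. We prove that it is strategyproof in expectation and has ratio at most $6/5$ on the cycle for every number of agents, odd or even (Theorem~\ref{thm:main}). This improves the bounds above for every $n\ge4$. The proof uses no computer assistance.

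For $n=3$ the ratio of $\HT$ is exactly $6-2\sqrt6<1.1011$ (Proposition~\ref{prop:three}). This is below the certified upper bound of~\cite{RD26}, though above their floating-point value. An example with $21$ agents shows that the constant in our analysis of $\HT$ cannot be lowered to $1.188$ (Proposition~\ref{prop:example}). Finally, we extend the bound of $6/5$ to finite cactus graphs, in which every edge lies on at most one cycle (Theorem~\ref{thm:cactus}). We do not claim that $6/5$ is optimal among all strategyproof mechanisms.

\section{Preliminaries}

Let $N=\{1,\dots,n\}$ be the set of agents and let $G=\mathbb R/\mathbb Z$ be the cycle of length $1$. The distance $d(x,y)$ is the length of a shortest arc joining $x$ and $y$. The direction of increasing coordinates is called clockwise, and $[x,y]$ is the closed clockwise arc from $x$ to $y$. The \emph{antipode} of $x$ is $\bar x=x+1/2$. Note that $d(\bar x,y)=1/2-d(x,y)$. For a real number $a$ we write $a_+=\max(a,0)$.

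A \emph{profile} $b\in G^N$ lists a point $b_i$ for each agent $i$. A \emph{lottery} $l$ is a finitely supported probability distribution on $G$, and we identify a point with the lottery concentrated on it. The \emph{cost} of $l$ at a point $z$, its \emph{social cost}, and the \emph{optimal cost} are
\[
c_z(l)=\sum_v l(v)\,d(z,v),\qquad \soc_b(l)=\sum_{i\in N}c_{b_i}(l),\qquad \opt_b=\min_{v\in G}\soc_b(v).
\]
A \emph{mechanism} $M$ assigns a lottery $M(b)$ to each profile $b$.

\subsection{Common Mechanism Properties}

Let $b[i\to v]$ be the profile $b$ with $b_i$ replaced by $v$.

\begin{definition}
A mechanism $M$ is \emph{strategyproof (SP)} if $c_{b_i}(M(b))\le c_{b_i}(M(b[i\to v]))$ for all profiles $b$, agents $i$ and points $v$.
\end{definition}

A mechanism is \emph{peaks-only} if it always selects a reported point. Its \emph{approximation ratio} is the least $\rho\geq 1$ such that $\soc_b(M(b))\le\rho\cdot\opt_b$ for all $b$. The same definitions apply to any graph with the shortest-path distance, where the agents and the facility may lie anywhere on the edges.

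\section{Analysis}

This section establishes our main result.

\begin{theorem}\label{thm:main}
For every number of agents, there is a peaks-only SP mechanism on the cycle $G$ whose approximation ratio is at most $6/5$.
\end{theorem}

\begin{remark}
Scaling all distances affects neither incentives nor ratios. We may therefore use the theorem, and the mechanism below, on a cycle of any length.
\end{remark}

The mechanism is built from a rule for three points. A \emph{triple} is a multiset of three points of $G$. It is \emph{flat} if it lies in a closed semicircle, and \emph{spread} otherwise. A closed semicircle is isometric to a segment, so a flat triple has a \emph{median}: its unique point with the least total distance to the triple.

A spread triple $t_1,t_2,t_3$, listed clockwise, divides $G$ into three arcs shorter than $1/2$. Its points and their antipodes appear in the clockwise order
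\begin{equation}\label{eq:order}
t_1,\ \bar t_3,\ t_2,\ \bar t_1,\ t_3,\ \bar t_2 .
\end{equation}
Let $\delta_i>0$ be $1/2$ minus the distance between the two points other than $t_i$. Then
\begin{equation}\label{eq:legs}
\delta_1+\delta_2+\delta_3=\tfrac12,\qquad d(t_i,t_k)=\delta_i+\delta_k\quad(i\ne k).
\end{equation}

\begin{definition}
The \emph{harmonic rule} $H$ maps a flat triple to its median. On a spread triple it selects $t_i$ with probability
\[
p_i=\frac{\tau}{\delta_i},\qquad\text{where}\quad \tau=\Big(\frac1{\delta_1}+\frac1{\delta_2}+\frac1{\delta_3}\Big)^{-1}.
\]
\end{definition}

\begin{definition}
The \emph{Harmonic Tertile} mechanism $\HT$ works as follows.
\begin{enumerate}
\item Make three copies of each report and list the copies clockwise as $y_1,\dots,y_{3n}$.
\item Form the triples $T_j=\{y_j,y_{j+n},y_{j+2n}\}$ for $j=1,\dots,n$.
\item Draw $j$ uniformly at random and apply $H$ to $T_j$.
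\end{enumerate}
\end{definition}

Starting the list elsewhere only permutes the triples, so $\HT$ is well defined. It is clearly peaks-only. Define the \emph{weight} of an open or closed arc $A$ by
\[
w(A)=\frac3n\,|\{i\in N: b_i\in A\}|.
\]
This is the average number of points that the triples $T_1,\dots,T_n$ have in $A$, counted with multiplicity.

\begin{observation}\label{obs:balance}
Every $T_j$ has $\lfloor w(A)\rfloor$ or $\lceil w(A)\rceil$ points in $A$. Hence the fraction of the triples with at least two points in $A$ is $\min\{1,(w(A)-1)_+\}$.
\end{observation}

\begin{proof}
The indices of the copies in $A$ form a cyclic interval of length $n\,w(A)$ modulo $3n$. The triples correspond to the residue classes modulo $n$.
\end{proof}

Section~\ref{sec:sp} shows that $\HT$ is SP. Section~\ref{sec:cuts} writes its social cost as an integral over cuts of the cycle, plus one correction term for each spread triple. Section~\ref{sec:estimate} bounds these corrections, and Section~\ref{sec:proof} completes the proof. Two computations are deferred to the appendix.

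\subsection{Strategyproofness}\label{sec:sp}

A misreport may change triples that do not contain the deviating agent. We therefore need more from $H$ than strategyproofness: moving a point of a triple away from an arbitrary point $z$ must never lower the cost at $z$.

\begin{lemma}\label{lem:monotone}
For all $z,y,y'\in G$, the functions $u\mapsto c_z(H(z+u,y,y'))$ and $u\mapsto c_z(H(z-u,y,y'))$ are non-decreasing on $[0,1/2]$.
\end{lemma}

The derivative in $u$ is piecewise linear in $z$, so its sign only has to be checked at a few points. Appendix~\ref{app:monotone} gives the details.

\begin{lemma}\label{lem:sp}
The mechanism $\HT$ is SP.
\end{lemma}

\begin{proof}
The mechanism commutes with rotations and reflections. We may thus assume that the deviating agent has ideal point $0$ and reports $v\in[0,1/2]$. Represent points by numbers in $[0,1)$. Let $(y_k)$ and $(y'_k)$ be the sorted lists of copies before and after the deviation.

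Three entries were raised from $0$ to $v$, so $y_k\le y'_k$ for all $k$. Entries greater than $v$ keep their positions. Consequently, for each $k$, either $y_k=y'_k$ or $0\le y_k<y'_k\le1/2$. Each new triple is therefore obtained from the old triple with the same index by moving its points, one at a time, away from $0$ within $[0,1/2]$. By Lemma~\ref{lem:monotone}, no such move lowers the cost at $0$. Averaging over the triples proves the claim.
\end{proof}

\subsection{Cuts of the cycle}\label{sec:cuts}

Fix a profile $b$ and an optimal point $o$. The \emph{cut} $\theta\in[0,1/2)$ removes the points $\theta$ and $\bar\theta$ from $G$. It leaves two open semicircles, which we call its \emph{sides}. The cuts that separate two points $x,y$ have Lebesgue measure $d(x,y)$. We ignore the finitely many cuts that pass through $o$ or through a report. Unless a range is shown, integrals are over all cuts.

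The \emph{far side} of a cut is the side that does not contain $o$. A triple is \emph{far} at the cut if at least two of its points are on the far side, and \emph{near} otherwise. Let $f(\theta)\in[0,3]$ be the weight of the far side, and let $r(\theta)$ be the fraction of the triples that are far. By Observation~\ref{obs:balance},
\begin{equation}\label{eq:r}
r=\min\{1,(f-1)_+\}.
\end{equation}

Let $J$ be the set of indices of the spread triples, and consider $T_j=\{t_1,t_2,t_3\}$ with $j\in J$. No side contains all of $T_j$, so every cut isolates exactly one of its points from the other two. Let $\Theta_i$ be the set of cuts that isolate $t_i$. The cuts separating $t_i$ from $t_k$ are those in $\Theta_i\cup\Theta_k$, so~\eqref{eq:legs} implies that $\Theta_i$ has measure $\delta_i$.

Draw $\theta_i$ uniformly from $\Theta_i$, independently for $i=1,2,3$, and let $S_i$ be the side of $\theta_i$ that contains $t_i$. The \emph{correction} of $T_j$ is
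\begin{equation}\label{eq:X}
X_j=\tau\cdot\mathbb E\big[\,9-2\big(w(S_1)+w(S_2)+w(S_3)\big)\big].
\end{equation}
Here $t_i,\delta_i,\tau,\Theta_i$ and $S_i$ all depend on $j$, which we omit from the notation.

\begin{lemma}\label{lem:decomposition}
We have
\[
\frac3n\,\opt_b=\int f\,d\theta,\qquad
\frac3n\big(\soc_b(\HT(b))-\opt_b\big)=\int(3-2f)\,r\,d\theta+\frac1n\sum_{j\in J}X_j .
\]
\end{lemma}

\begin{proof}
Suppose that a lottery $l$ selects the far side of $\theta$ with probability $P(\theta)$. The agents separated from the facility then have expected weight $f(1-P)+(3-f)P$. Hence
\begin{equation}\label{eq:cost}
\frac3n\,\soc_b(l)=\int\big(f+(3-2f)P\big)\,d\theta .
\end{equation}
Taking $l=o$ gives the first identity.

Let $P_j$ be the function $P$ for the lottery $H(T_j)$, and let $m_j(\theta)\in\{0,1\}$ indicate whether $T_j$ is far. The average of the $m_j$ is $r$. If $T_j$ is flat, no cut separates its median from both other points, so $P_j=m_j$.

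Now let $T_j$ be spread, let $\theta\in\Theta_i$, and let $S$ be the side containing $t_i$. If $T_j$ is near, then $P_j-m_j=p_i$ and $f=w(S)$. If it is far, then $P_j-m_j=-p_i$ and $f=3-w(S)$. In both cases
\[
(3-2f)(P_j-m_j)=p_i\,(3-2w(S)).
\]
Since $\Theta_i$ has measure $\delta_i$ and $p_i\delta_i=\tau$, we get $\int(3-2f)(P_j-m_j)\,d\theta=X_j$. Averaging~\eqref{eq:cost} over $j$ gives the second identity.
\end{proof}

\subsection{Estimating the corrections}\label{sec:estimate}

By Lemma~\ref{lem:decomposition}, a ratio of $6/5$ leaves the amount $f/5-(3-2f)r$ at each cut to pay for the corrections. We rescale this amount and call it the \emph{budget} of the cut. By~\eqref{eq:r}, it equals
\begin{equation}\label{eq:budget}
\beta:=\frac52\Big(\frac f5-(3-2f)r\Big)=
\begin{cases}
0.5f & \text{if } f\le1,\\
0.5-2r+5r^2 & \text{if } 1<f<2,\\
5.5f-7.5 & \text{if } f\ge2.
\end{cases}
\end{equation}
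In each case $\beta\ge0$.

For the rest of this subsection assume that $J\neq\emptyset$, and put
\[
q=|J|/n,\qquad \alpha=\max\{1.4-q,\ 0.55\}.
\]
All decimal constants in the proof are exact. For $j\in J$, define the \emph{share} of $T_j$ at $\theta$ by
\[
h_j(\theta)=
\begin{cases}
f-0.35 & \text{if $T_j$ is far},\\
0.7\sqrt{f/q} & \text{if $T_j$ is near and } f\le1,\\
(\alpha-r)_+ & \text{if $T_j$ is near and } f>1.
\end{cases}
\]
In the last case $f<2$ by~\eqref{eq:r}, so that $f=1+r$. The next two lemmas show that the squared shares fit within the budget and are large enough to pay for the corrections.

\begin{lemma}\label{lem:budget}
At every cut, $\frac1n\sum_{j\in J}h_j(\theta)^2\le\beta(\theta)$.
\end{lemma}

This reduces to three quadratic inequalities, which are checked in Appendix~\ref{app:budget}.

\begin{lemma}\label{lem:correction}
For every $j\in J$, we have $X_j\le\frac25\int h_j^2\,d\theta$.
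\end{lemma}

\begin{proof}
Fix cuts $\theta_i\in\Theta_i$, with sides $S_i\ni t_i$ as in~\eqref{eq:X}. Write $w_i=w(S_i)$ and $a_i=w_i+h_j(\theta_i)$. The main task is to prove
\begin{equation}\label{eq:sum}
a_1+a_2+a_3\ge5.75 .
\end{equation}

\emph{Step 1: the three sides cover the cycle.}
The open semicircle $S_1$ contains $t_1$. It also contains $\bar t_3$, because $t_3$ is on the opposite side. By~\eqref{eq:order}, it contains $[t_1,\bar t_3]$. In the same way $S_2$ contains $[\bar t_3,t_2]$. Thus $S_1\cup S_2\supseteq[t_1,t_2]$. The same holds for the other two pairs, so $S_1\cup S_2\cup S_3=G$.

The arc $[t_1,t_2]$ contains $n+1$ consecutive copies, so each of the $n$ triples has a point in $S_1\cup S_2$. A spread triple has a point in $S_1$ and also a point in $S_2$, since it meets every side. Averaging over the triples, and arguing likewise for the other pairs, gives
\begin{equation}\label{eq:weights}
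w_i\ge q,\qquad w_i+w_k\ge1+q\quad(i\ne k).
\end{equation}

\emph{Step 2: bounds on single terms.}
If $o\in S_i$, then $T_j$ is far at $\theta_i$ and $w_i=3-f(\theta_i)$, so $a_i=2.65$. If $o\notin S_i$, then $T_j$ is near at $\theta_i$ and $w_i=f(\theta_i)$, so
\begin{equation}\label{eq:near}
a_i=w_i+0.7\sqrt{w_i/q}\ge q+0.7\quad\text{if }w_i\le1,\qquad
a_i\ge1+\alpha\quad\text{if }w_i>1.
\end{equation}
In particular, $a_i\ge0.7$ always.

\emph{Step 3: proof of~\eqref{eq:sum}.}
By Step 1, the point $o$ lies in at least one $S_i$. If it lies in two or more, the sum is at least $2\cdot2.65+0.7=6$. Otherwise we may assume that it lies only in $S_3$. It then suffices to show $a_1+a_2\ge3.1$, for which we use~\eqref{eq:near}.
\begin{itemize}
\item If $w_1,w_2>1$, then $a_1+a_2\ge2+2\alpha\ge3.1$.
\item If exactly one of $w_1,w_2$ exceeds $1$, then $a_1+a_2\ge1.7+q+\alpha\ge3.1$.
\item If $w_1,w_2\le1$, then $w_1w_2\ge w_1+w_2-1\ge q$ by~\eqref{eq:weights}. Hence $(\sqrt{w_1}+\sqrt{w_2})^2\ge(1+\sqrt q)^2$, and
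\[
a_1+a_2\ge1+q+0.7\,\frac{1+\sqrt q}{\sqrt q}
=1.7+\Big(q+\frac{0.35}{\sqrt q}+\frac{0.35}{\sqrt q}\Big)>3.1 .
\]
The last step is the AM--GM inequality together with $27\cdot0.35^2>1.4^3$.
\end{itemize}

\emph{Step 4: conclusion.}
Let $s=\sum_i h_j(\theta_i)$. By~\eqref{eq:sum} and $(s-5/2)^2\ge0$,
\[
9-2(w_1+w_2+w_3)\le2s-\tfrac52\le\tfrac25s^2 .
\]
The Cauchy--Schwarz inequality gives $s^2\le\big(\sum_i1/\delta_i\big)\sum_i\delta_ih_j(\theta_i)^2$, that is, $\tau s^2\le\sum_i\delta_ih_j(\theta_i)^2$. Taking expectations as in~\eqref{eq:X}, we obtain
\[
X_j\le\frac25\sum_i\delta_i\,\mathbb E\big[h_j(\theta_i)^2\big]
=\frac25\sum_i\int_{\Theta_i}h_j^2\,d\theta=\frac25\int h_j^2\,d\theta.\qedhere
\]
\end{proof}

\subsection{Proof of the main theorem}\label{sec:proof}

\begin{proof}[Proof (of Theorem~\ref{thm:main})]
The mechanism $\HT$ is peaks-only, and it is SP by Lemma~\ref{lem:sp}. For any profile $b$ we have
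\[
\frac1n\sum_{j\in J}X_j\le\frac25\int\beta\,d\theta=\int\Big(\frac f5-(3-2f)r\Big)d\theta .
\]
This follows from Lemmas~\ref{lem:budget} and~\ref{lem:correction} when $J\ne\emptyset$, and from $\beta\ge0$ when $J=\emptyset$. Lemma~\ref{lem:decomposition} now yields
\[
\frac3n\big(\soc_b(\HT(b))-\opt_b\big)\le\frac15\int f\,d\theta=\frac15\cdot\frac3n\,\opt_b .
\]
Therefore $\soc_b(\HT(b))\le\frac65\opt_b$.
\end{proof}

\section{Further results}

We first examine how close Theorem~\ref{thm:main} is to the true ratio of $\HT$, and then go beyond a single cycle.

\subsection{Ratios attained by the mechanism}

\begin{proposition}\label{prop:three}
For $n=3$, the approximation ratio of $\HT$ is $\rho=6-2\sqrt6$.
\end{proposition}

\begin{proof}
For $n=3$, every $T_j$ consists of the three reports. If they form a flat triple, the social cost of the median is the distance between the two outer reports. This is optimal by the triangle inequality.

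If the triple is spread, then $\soc_b(t_i)=1/2+\delta_i$ by~\eqref{eq:legs}, so $\soc_b(\HT(b))=1/2+3\tau$. The social cost is concave on each arc between consecutive reports. Hence $\opt_b=(1+x)/2$, where $x=2\min_i\delta_i\in(0,1/3]$. The other two $\delta_i$ sum to $(1-x)/2$, so $1/\tau\ge2/x+8/(1-x)$, with equality when they are equal. The largest ratio for a given $x$ is therefore
\[
\frac{1+6x-3x^2}{(1+x)(1+3x)} .
\]
This is at most $\rho$ exactly when $3(\rho+1)x^2+(4\rho-6)x+\rho-1\ge0$. The discriminant is $4(\rho^2-12\rho+12)=0$, so the inequality always holds. It is an equality at $x=(3-2\rho)/(3\rho+3)\in(0,1/3)$.
\end{proof}

\begin{proposition}\label{prop:example}
If $n$ is divisible by $21$, the approximation ratio of $\HT$ exceeds $1.188$.
\end{proposition}

\begin{proof}
Take a cycle of length $24$, with $3,10,1,7$ agents at the points $-8,0,4,7$, respectively. These points have social costs $155,77,97,100$.

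The mechanism draws $\{-8,0,7\}$, $\{0,0,7\}$ and $\{0,4,7\}$ with probabilities $3/7$, $3/7$ and $1/7$. The first triple is spread, with $(\delta_1,\delta_2,\delta_3)=(5,3,4)$ and $(p_1,p_2,p_3)=(12,20,15)/47$. The other two are flat, with medians $0$ and $4$. The expected social cost is
\[
\frac37\cdot\frac{4900}{47}+\frac37\cdot77+\frac17\cdot97=\frac{30116}{329}>1.188\cdot77\ge1.188\cdot\opt_b .
\]
Replicating every agent the same number of times does not change the lottery.
\end{proof}

\subsection{Cactus graphs}

A \emph{finite cactus} is a connected graph with finitely many edges, each of positive finite length, in which every edge lies on at most one cycle.

\begin{theorem}\label{thm:cactus}
On every finite cactus and for every number of agents, there is an SP mechanism with approximation ratio at most $6/5$.
\end{theorem}

\begin{proof}
The \emph{blocks} of the cactus are its cycles and the edges that lie on no cycle. For a block $B$, let $\pi_B(x)$ be the point of $B$ nearest to $x$. The blocks are attached to one another at single points in a tree-like way. This gives three facts.
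\begin{enumerate}
\item[(a)] $d(x,y)=\sum_Bd(\pi_B(x),\pi_B(y))$, and shortest paths between points of a block stay in that block.
\item[(b)] The map $\pi_B$ is constant on every block other than $B$.
\item[(c)] If $x\ne v$, then exactly one block $B$ containing $v$ has $\pi_B(x)\ne v$. It is the block in which paths from $v$ to $x$ begin.
\end{enumerate}

Given $b$, let $l_B$ be the outcome of $\HT$ on the projected profile $\pi_B\circ b$. If $B$ is an edge, we regard it as a semicircle of a cycle of twice its length. Since $\HT$ is peaks-only, $l_B$ is a lottery on $B$ in either case. We now glue these lotteries together. Fix a point $x_0$, write $\langle x\rangle$ for the unit mass at $x$, and define the signed measure
\[
l=\langle x_0\rangle+\sum_B\big(l_B-\langle\pi_B(x_0)\rangle\big).
\]
It has total mass $1$. By (b), its image under $\pi_B$ is $l_B$. By (c), its mass at a point $v$ is
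\[
l(v)=1-\sum_{B\ni v}\big(1-l_B(v)\big).
\]

We check that $l(v)\ge0$. For $B\ni v$, put $w_B=\frac3n|\{i:\pi_B(b_i)\ne v\}|$. By (c), these numbers sum to at most $3$. A triple with two points at $v$ has median $v$. Observation~\ref{obs:balance}, applied to the complement of $v$, therefore gives
\[
1-l_B(v)\le\min\{1,(w_B-1)_+\}.
\]
If at most one $w_B$ exceeds $1$, these bounds sum to at most $1$. If $k\ge2$ of them exceed $1$, the bounds sum to at most $3-k\le1$. So $l$ is a lottery, and we let the mechanism return it.

By (a), $c_z(l)=\sum_Bc_{\pi_B(z)}(l_B)$ for every point $z$. In each block, a misreport changes only the deviating agent's projected report. By Lemma~\ref{lem:sp}, it lowers no term of that agent's cost, so the mechanism is SP. Finally, let $o$ be an optimal point. Applying the guarantee of $\HT$ in each block and then (a), we get
\[
\soc_b(l)=\sum_B\soc_{\pi_B\circ b}(l_B)\le\frac65\sum_B\soc_{\pi_B\circ b}(\pi_B(o))=\frac65\,\opt_b.\qedhere
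\]
\end{proof}

\section{Conclusions}

Applying the harmonic rule to three equally spaced reports gives a mechanism that is strategyproof in expectation and $6/5$-approximate on a cycle, for any number of agents. Gluing its outcomes gives the same guarantee on finite cactus graphs.

The supremum over $n$ of the ratio of $\HT$ lies between $1.188$ and $1.2$, so a substantially better general bound will require a different mechanism. The optimal ratio remains open. For three agents, Proposition~\ref{prop:three} and the lower bound of~\cite{RD26} place it between $1.0591$ and $6-2\sqrt6$.

\begin{thebibliography}{99}

\bibitem{PT13} A.~D. Procaccia and M.~Tennenholtz. Approximate mechanism design without money. \emph{ACM Transactions on Economics and Computation}, 1(4), 2013.

\bibitem{Mou80} H.~Moulin. On strategy-proofness and single peakedness. \emph{Public Choice}, 35(4):437--455, 1980.

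\bibitem{SV02} J.~Schummer and R.~V. Vohra. Strategy-proof location on a network. \emph{Journal of Economic Theory}, 104(2):405--428, 2002.

\bibitem{AFPT09} N.~Alon, M.~Feldman, A.~D. Procaccia and M.~Tennenholtz. Strategyproof approximation mechanisms for location on networks. arXiv:0907.2049, 2009.

\bibitem{Mei19} R.~Meir. Strategyproof facility location for three agents on a circle. In \emph{SAGT}, pages 18--33, 2019. arXiv:1902.08070.

\bibitem{FM25} I.~Farjoun and R.~Meir. Strategyproof facility location for five agents on a circle using PCD. arXiv:2510.17435, 2025.

\bibitem{RD25} K.~Rogowski and M.~Dziubi\'nski. Improved approximation ratio for strategyproof facility location on a cycle. In \emph{IJCAI}, pages 4032--4039, 2025. arXiv:2505.12943.

\bibitem{CLW26} Chan, Lin and Wang, 2026. Cited through~\cite{RD26}, where it is reference [CLW26].

\bibitem{RD26} K.~Rogowski and M.~Dziubi\'nski. Search and verification for strategyproof facility location on metric graphs. arXiv:2611.05092, 2026.

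\bibitem{GL16} A.~Goel and D.~T. Lee. Towards large-scale deliberative decision-making: small groups and the importance of triads. In \emph{ACM EC}, 2016.

\bibitem{DL97} M.~M. Deza and M.~Laurent. \emph{Geometry of Cuts and Metrics}. Springer, 1997.

\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Strategyproofness}\label{app:monotone}

\begin{proof}[Proof (of Lemma~\ref{lem:monotone})]
By reflection, it suffices to treat a point $x$ that moves clockwise from $z$ to $\bar z$. If $y=y'$, then $H(x,y,y')=y$ for all $x$. If $y'=\bar y$, then $H(x,y,y')=x$ for all $x$. The claim holds in both cases.

Otherwise, name the two fixed points so that $[y,y']$ is shorter than $1/2$. Then
\[
H(x,y,y')=
\begin{cases}
y & \text{if } x\in[\bar y',y],\\
x & \text{if } x\in[y,y'],\\
y' & \text{if } x\in[y',\bar y].
\end{cases}
\]
On these three arcs the cost at $z$ does not decrease as $x$ moves away from $z$.

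On the remaining open arc, from $\bar y$ to $\bar y'$, the triple $(t_1,t_2,t_3)=(x,y,y')$ is spread and listed clockwise. Here $\delta_1$ is constant, $\delta_2=d(x,\bar y')$ and $\delta_3=d(x,\bar y)$. Thus $p_3\to1$ as $x\to\bar y$, and $p_2\to1$ as $x\to\bar y'$. The cost is therefore continuous in $x$. It remains to show that its derivative is non-negative when the triple is spread and $x$ is interior to $[z,\bar z]$.

Fix such an $x$, and let a dot denote the derivative with respect to $x$. We have
\[
\dot\delta_1=0,\qquad\dot\delta_2=-1,\qquad\dot\delta_3=1,\qquad
\dot\tau=\tau^2\sum_i\frac{\dot\delta_i}{\delta_i^2}=p_3^2-p_2^2\in[-1,1].
\]
For $v\in G$, put $e(v)=\sum_k\dot p_k\,d(v,t_k)$. Since $\sum_k\dot p_k=0$, we have $e(\bar v)=-e(v)$.

The derivative of the cost at $z$ is $p_1+e(z)$, and $z$ lies in $[\bar t_1,t_1]$. By~\eqref{eq:order}, the function $e$ is affine between consecutive points of the list $\bar t_1,t_3,\bar t_2,t_1$. It is therefore enough to show that $p_1+e\ge0$ at these four points.

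By~\eqref{eq:legs} and $p_k\delta_k=\tau$, for each $i$ we have
\[
\sum_kp_k\,d(t_i,t_k)=\sum_{k\ne i}p_k(\delta_i+\delta_k)=(1-p_i)\delta_i+2\tau=\delta_i+\tau .
\]
Differentiating this identity for $i=1,2,3$ gives
\[
e(t_1)-p_2+p_3=\dot\tau,\qquad e(t_2)-p_1=-1+\dot\tau,\qquad e(t_3)+p_1=1+\dot\tau .
\]
The first equation yields $e(t_1)=(p_3-p_2)(p_2+p_3-1)=p_1(p_2-p_3)$. Hence
\begin{align*}
p_1+e(t_1)&=p_1(1+p_2-p_3), & p_1+e(t_3)&=1+\dot\tau,\\
p_1+e(\bar t_1)&=p_1(1-p_2+p_3), & p_1+e(\bar t_2)&=1-\dot\tau .
\end{align*}
All four values are non-negative.
\end{proof}

\subsection{Estimating the corrections}\label{app:budget}

\begin{proof}[Proof (of Lemma~\ref{lem:budget})]
Fix a cut and write $Q=\frac1n\sum_{j\in J}h_j^2$. We follow the three cases of~\eqref{eq:budget}.

If $f\le1$, every triple is near, so $Q=q\cdot0.49f/q\le0.5f=\beta$.

If $f\ge2$, every triple is far, so $Q\le(f-0.35)^2$. This convex function is at most $\beta=5.5f-7.5$ on $[2,3]$, because at the endpoints $1.65^2<3.5$ and $2.65^2<9$.

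Now let $f=1+r$ with $0<r<1$, so that $\beta=0.5-2r+5r^2$. Let $t$ be the fraction of the $n$ triples that are both spread and far. Then $0\le t\le\min\{q,r\}$ and
\[
Q=t(0.65+r)^2+(q-t)(\alpha-r)_+^2 .
\]
We use three quadratics, each positive because its discriminant is negative:
\begin{align*}
A_1(r)&=0.1975-1.02r+1.6r^2, & &\text{discriminant } 1.0404-1.264,\\
A_2(r)&=0.0884-1.118r+4.37r^2, & &\text{discriminant } 1.249924-1.545232,\\
A_3(r)&=0.0884-0.671r+1.28r^2, & &\text{discriminant } 0.450241-0.452608.
\end{align*}
Expanding shows that
\begin{equation}\label{eq:A1}
r(0.65+r)^2+(1-r)(0.55-r)^2=\beta-A_1(r)<\beta .
\end{equation}

\emph{Case $\alpha=0.55$.}
Since $q\le1$, we have $Q\le t(0.65+r)^2+(1-t)(0.55-r)^2$. The right-hand side increases with $t$, and $t\le r$. So $Q<\beta$ by~\eqref{eq:A1}.

\emph{Case $\alpha=1.4-q$.}
For $u\ge0$ and real $a$, the AM--GM inequality gives $u(a-u)_+^2\le\frac4{27}a_+^3\le0.15\,a_+^3$. Taking $u=q-t$ and $a=1.4-r-t$, we get
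\[
Q\le g(t):=t(0.65+r)^2+0.15\,(1.4-r-t)_+^3 .
\]
The function $g$ is convex, so it suffices to bound $g(0)$ and $g(r)$. First,
\[
\beta-g(0)=A_2(r)+0.15r^3>0 .
\]
Next, if $r\le0.7$, then
\[
\beta-g(r)=0.0884-0.6585r+1.18r^2+0.2r^3=A_3(r)+0.2r(r-0.25)^2>0 .
\]
If $r>0.7$, then $g(r)=r(0.65+r)^2<\beta$ by~\eqref{eq:A1}. Thus $Q\le\beta$ in every case.
\end{proof}

\end{document}
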